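# One More Layer in a Hierarchical Kernel Can Save Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical kernels are built from base kernels by nonnegative sums, products and positive definite activations. Their depth has mostly been studied through inclusions of reproducing kernel Hilbert spaces. We show that, at every depth, one more layer can reduce the sample complexity exponentially. For each fixed $L\ge1$ we construct a kernel with $L+1$ layers and size $O(m)$ from the inner products of $m$ input patches. We also construct a random regression task that this kernel learns exactly from one sample. Any fixed kernel with $L$ layers and size up to $\exp(m^{\Omega(1/L)})$ needs, with high probability, $\exp(m^{\Omega(1/L)})$ samples before any predictor in the span of its kernel sections does noticeably better than zero in square loss. The shallower kernel may use arbitrary nonnegative weights and positive definite activations, as well as Gaussian and exponential base kernels. On a mixture of $N$ tasks the deep kernel needs $O(N)$ samples, and the lower bound persists when the shallower kernel is selected, with knowledge of the data, from any prescribed list of $2^N$ candidates. The tasks are artificial. They hide a sparse object in clutter that is exponentially larger in norm, or at most twice as large if the base kernels have high polynomial degree.

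**Keywords:** hierarchical kernels, deep kernel learning, depth separation, sample complexity, reproducing kernel Hilbert spaces

## 1. Introduction

Given labelled inputs $x_1,\dots,x_n$, a kernel method returns a function of the form

$$h=b+\sum_{i=1}^n c_iK(x_i,\cdot),\qquad b,c_1,\dots,c_n\in\mathbb R. \tag{1}$$

Ridge regression, support vector regression and Gaussian process regression differ only in how they choose the coefficients. What they can learn from $n$ samples is therefore limited by the kernel $K$. Deep kernel learning tries to improve $K$ by building it in layers from simple base kernels (Duvenaud et al., 2013; Daniely et al., 2016; Steinwart et al., 2016).

Whether the layers help has usually been examined by comparing reproducing kernel Hilbert spaces (RKHSs). Huang et al. (2023) studied the recursion $K_n=\exp(K_{n-1})$. They proved that the RKHS grows at every step for Gaussian and polynomial base kernels, and stops growing after the first step for exponential ones. They left compositions of several kernels for future work. For the tangent kernels of fully connected ReLU networks, the RKHS is essentially independent of the depth (Bietti and Bach, 2021; Chen and Xu, 2021), and the same holds for many other activations (Holzmüller and Schölpple, 2025).

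An inclusion of spaces does not say how many samples are needed, and comparing two members of one recursion does not exclude a better shallow design. The question behind these studies thus remains. *Can a kernel with $L+1$ layers learn efficiently something that no kernel of reasonable size with $L$ layers can?*

We show that it can. Our inputs consist of $m$ patches. The base kernels are the inner products of corresponding patches, raised to a fixed odd power $q\ge1$, together with Gaussian and exponential kernels. For each fixed $L\ge1$ and infinitely many $m$ we prove two results.

- A kernel $K_*$ of depth $L+1$ and size at most $3m$ learns each task of a random family from one sample. For any fixed kernel of depth $L$ and size up to $\exp(m^{\Omega(1/L)})$, with high probability, every predictor (1) built on up to $\exp(m^{\Omega(1/L)})$ samples has square loss at least $1-o(1)$. The zero predictor has loss $1$ (Theorem 10).
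- Given any list of $2^N$ such kernels of depth $L$, there is one distribution on which all of them fail simultaneously, while $K_*$ needs $O(N)$ samples (Theorem 12). This covers kernels whose architecture and weights are learned, provided they can be described in $N$ bits.

The results have the following restrictions. They concern the square loss of the unclipped predictors (1). The tasks are designed for the separation, and the ratio between the norms of the nonzero patches is exponential when $q=1$, although it is at most $2$ when $q$ is polynomially large. The kernel $K_*$ multiplies different kernels, so it is not a single chain of compositions. Normalizing the patches or the intermediate kernels is not an allowed operation.

Section 2 fixes the model, and Section 3 gives a general lower bound for the predictors (1). Section 4 constructs $K_*$ and the tasks. Section 5, which contains the main work, shows that kernels with fewer layers cannot ignore the clutter. The two theorems are proved in Section 6, and Section 7 concludes.

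Let us first relate the results to earlier work. Depth separations for neural networks, from Telgarsky (2016) to the exponential hierarchy of Safran (2026), concern the approximation of functions. Lower bounds for kernel methods such as those of Allen-Zhu and Li (2019) hold for all kernels, and so do not distinguish between depths. Bietti (2022) and Cagnetta et al. (2023) analyze the benefits of particular convolutional architectures. Mohammadigohari and Sang (2026) separate three layers from two at a fixed norm budget in a model with learned features. We know of no earlier superpolynomial separation in sample complexity between hierarchical kernels of consecutive depths that holds against all shallower architectures.

The closest techniques come from circuit complexity. Depth hierarchies are known for multilinear circuits (Raz and Yehudayoff, 2009; Chillara et al., 2018), sum-product networks (Martens and Medabalimi, 2014) and monotone circuits (Fournier et al., 2023; Bhargav et al., 2025). Our $K_*$ is a homomorphism polynomial of the kind studied in the last paper, and finding a gate at which many small pieces merge is a standard step there. Those theorems concern computing a polynomial exactly. A kernel can learn a task without being close to $K_*$, and its activations can have unbounded degree, so we need a different argument. From Rossman (2014) we borrow the use of a planted structure in a random background, and the derivation of robust sunflowers from Janson's inequality (see also Alweiss et al., 2021).

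## 2. Preliminaries

Let $E$ be a set of $m$ indices, let $q$ be an odd positive integer, and let $R\ge1$. The input space is

$$X=\{x=(x_e)_{e\in E}:\ x_e\in\mathbb R^d,\ \|x_e\|_2\le R\},$$

and the $x_e$ are called *patches*. For $I\subseteq E$ we write $x_I=(x_e)_{e\in I}$. The *polynomial base kernels* are

$$k_e(x,y)=(x_e\cdot y_e)^q,\qquad e\in E.$$

The *radial base kernels* are

$$e^{-\lambda\|x_I-y_I\|_2^2},\qquad e^{-\lambda\|x_I-y_I\|_2},\qquad e^{-\lambda\|x_I-y_I\|_1},\qquad I\subseteq E,\ \lambda\ge0.$$

They include the constant $1$. An *activation* is a power series in one variable with nonnegative coefficients.

**Definition 1** *A network is a finite sequence of kernels on $X$, called nodes. Each node is a base kernel, a sum node $\sum_j a_jH_j$ with $a_j\ge0$, or a layer node*

$$\prod_j g_j(H_j),$$

*where the $H_j$ are distinct earlier nodes and the $g_j$ are activations. All series are required to converge on $X\times X$. The last node is a **hierarchical kernel**. Its size is the number of nodes, and its depth is the largest number of layer nodes on a chain of dependencies.*

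Every node is positive definite by the Schur product theorem. Fan-in, weights and degrees are unrestricted, and a product of activations counts as one layer. The definition covers the recursions of Huang et al. (2023) and the computation skeletons of Daniely et al. (2016) over these base kernels.

We write $K\ll G$ if $G-K$ is positive definite. The RKHS of $K$ is contained in that of $G$ exactly when $K\ll\lambda G$ for some $\lambda$ (Aronszajn, 1950; Zhang and Zhao, 2013).

We shall use Janson's inequality in the following form.

**Lemma 2** *(Janson et al., 2000, Theorem 2.14) Let $\mathcal W$ contain each element of a finite set independently with probability $\theta$, and let $Y_1,\dots,Y_n$ be nonempty subsets of that set. Put*

$$\mu=\sum_i\theta^{|Y_i|},\qquad \bar\Delta=\sum_{(i,j):\,Y_i\cap Y_j\ne\emptyset}\theta^{|Y_i\cup Y_j|},$$

*where the pairs are ordered and $i=j$ is allowed. The probability that $\mathcal W$ contains none of the $Y_i$ is at most $\exp(-\mu^2/(2\bar\Delta))$.*

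On a group $\mathbb G=\{\pm1\}^k$ we use the uniform probability measure. We write $\|\cdot\|$ for the $L^2$ norm and $\Phi=\sum_\chi\hat\Phi(\chi)\chi$ for the expansion in characters. The kernel $\Phi(\gamma\gamma')$ is positive definite exactly when $\hat\Phi\ge0$.

## 3. A General Lower Bound

A kernel cannot learn an eigenfunction from few samples if its eigenvalue is outweighed by a flat part of the spectrum. This principle is familiar from high-dimensional regression (Ghorbani et al., 2021). We need a version that holds for all choices of coefficients.

**Lemma 3** *Let $\Phi$ be a function on $\mathbb G$, let $\chi_*$ be a nontrivial character, and let $\delta>0$. Suppose there is a function $\Psi$ of mean zero such that*

$$0\le\hat\Psi\le\hat\Phi,\qquad \max_\chi\hat\Psi(\chi)\le\delta\|\Psi\|,\qquad \hat\Phi(\chi_*)\le\delta\|\Psi\|. \tag{2}$$

*Let $\gamma_1,\dots,\gamma_n$ be independent and uniform in $\mathbb G$. With probability at least $1-4n^2\delta^2$, every function $h(\gamma)=b+\sum_ic_i\Phi(\gamma_i\gamma)$ satisfies $\|h-\chi_*\|^2\ge1-2n\delta^2$.*

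**Proof** For nontrivial $\chi$ we have $\hat h(\chi)=\hat\Phi(\chi)\sum_ic_i\chi(\gamma_i)$. If $\Psi=0$, then $\hat h(\chi_*)=0$ and the claim holds. Otherwise put

$$\Gamma_{ij}=\sum_\chi\hat\Psi(\chi)^2\chi(\gamma_i\gamma_j).$$

Then $\|h\|^2\ge c^T\Gamma c$ and $\Gamma_{ii}=\|\Psi\|^2$. For $i\ne j$,

$$\mathbb E\,\Gamma_{ij}^2=\sum_\chi\hat\Psi(\chi)^4\le\delta^2\|\Psi\|^4.$$

By Markov's inequality, the off-diagonal part of $\Gamma$ has Frobenius norm at most $\|\Psi\|^2/2$ with probability at least $1-4n^2\delta^2$. On this event $\|h\|^2\ge\frac12\|\Psi\|^2\|c\|_2^2$ for all $b$ and $c$. Hence

$$\hat h(\chi_*)^2\le\delta^2\|\Psi\|^2\,n\|c\|_2^2\le2n\delta^2\|h\|^2.$$

The squared distance from $\chi_*$ to the line spanned by $h\ne0$ is $1-\hat h(\chi_*)^2/\|h\|^2$, which proves the lemma. ■

## 4. Hierarchical Tree Kernels

### 4.1 The Deep Kernel

Fix integers $L\ge1$ and $r\ge160$, and put $t=32r^3$. Consider the complete $t$-ary tree of height $L+1$, in which leaves have height $0$. Let $o$ be its root and $V$ the set of the other vertices. For $v\in V$, let $v^-$ be the parent of $v$, and let $T_v$ consist of $v$ and its descendants. Set

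$$D=|V|,\qquad M=D^{12},\qquad E=V\times\mathbb Z_M\times\mathbb Z_M,\qquad A=2^{4D},\qquad R=A^{1/(2q)}.$$

Since $t^2\le D\le2t^{L+1}\le r^{8L}$, we have

$$m=D^{25}\le r^{200L}. \tag{3}$$

Note that $R=2^{2D/q}$, so $R\le2$ when $q\ge2D$.

A *labelling* $\omega$ assigns an element $\omega_v\in\mathbb Z_M$ to each vertex, with $\omega_o=0$. It selects one patch $e_v(\omega)=(v,\omega_{v^-},\omega_v)$ for each $v\in V$. These $D$ patches form the *object* $O(\omega)$.

Define recursively

$$P_{v,a}=\sum_{b\in\mathbb Z_M}k_{(v,a,b)}\prod_{u:\,u^-=v}P_{u,b},\qquad K_*=\prod_{u:\,u^-=o}P_{u,0}.$$

For a leaf $v$ the product is empty, and $P_{v,a}$ is a sum of base kernels. Thus the depth of $P_{v,a}$ is the height of $v$, and $K_*$ has depth $L+1$ and size at most $3m$. Multiplying out gives

$$K_*=\sum_\omega\ \prod_{e\in O(\omega)}k_e. \tag{4}$$

This is a convolution kernel in the sense of Haussler (1999).

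### 4.2 The Tasks

*Shifting $T_v$ by $s$* means adding $s$ to the labels of all vertices in $T_v$. A *triple* $(v,s,\ell)$ consists of a non-leaf vertex $v\in V$, a nonzero $s\in\mathbb Z_M$, and a leaf $\ell\in T_v$. Given $\omega$, its *decoy* is the set

$$\{e_u(\omega'):u\in T_v\setminus\{\ell\}\},$$

where $\omega'$ is obtained from $\omega$ by shifting $T_v$ by $s$. A decoy is thus an alternative version of one part of the object, with one leaf missing. For a set $\mathcal W$ of triples, the *clutter* $C$ is the union of their decoys. It is disjoint from $O(\omega)$.

Let $\mathbb P_0$ be the law under which $\omega$ is uniform and, independently, $\mathcal W$ contains each triple independently with probability $\theta=D^{-8}$. Call $\mathcal W$ *proper* if its triples have distinct shifts $s$. There are at most $D^2$ pairs $(v,\ell)$, so

$$\mathbb P_0(\mathcal W\text{ is not proper})\le M\cdot\tfrac12D^4\theta^2=\tfrac12. \tag{5}$$

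**Definition 4** *A task is a pair $(\omega,\mathcal W)$ with $\mathcal W$ proper. A random task is drawn from $\mathbb P_0$ conditioned on properness. Let $d=r$ and $\mathbb G=\{\pm1\}^V\times\{\pm1\}^r$. For $\gamma=(\xi,u)\in\mathbb G$ define $x(\gamma)\in X$ by*

$$x_e=\begin{cases}\xi_v\,(1,0,\dots,0),& e=e_v(\omega),\\ Ru/\sqrt r,& e\in C,\\ 0,&\text{otherwise.}\end{cases}$$

*The input distribution $\rho$ is the law of $x(\gamma)$ for uniform $\gamma$. The target is $f(x(\gamma))=\chi_*(\gamma):=\prod_{v\in V}\xi_v$.*

**Proposition 5** *For every task, $K_*(x,y)=f(x)f(y)$ on the support of $\rho$. Hence the minimum norm interpolant $f(x_1)K_*(x_1,\cdot)$ of one sample equals $f$ on that support.*

**Proof** By (4), it suffices to show that $O(\omega')\subseteq O(\omega)\cup C$ forces $\omega'=\omega$. To a patch $(u,a,b)$ attach the offset $(a-\omega_{u^-},\,b-\omega_u)$. Patches of $O(\omega)$ have offset $(0,0)$. The decoy of $(v,s,\ell)$ has offset $(0,s)$ at $v$ and offset $(s,s)$ at its other vertices.

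Suppose $\omega'\ne\omega$, and let $v$ be a vertex closest to the root with $s=\omega'_v-\omega_v\ne0$. Then $e_v(\omega')$ has offset $(0,s)$, so $\mathcal W$ contains a triple $(v,s,\ell)$. By properness, it is the only triple with shift $s$. Descending from $v$ to $\ell$, each further patch of $\omega'$ has first offset $s$. It must therefore belong to this decoy and have offset $(s,s)$. But the decoy has no patch at $\ell$, a contradiction. ■

## 5. Kernels with Fewer Layers

A *formal network* is defined as in Definition 1, with variables $z_e$, $e\in E$, and nonnegative constants in place of the base kernels. Its nodes are power series $H=\sum_\alpha H_\alpha z^\alpha$ with $H_\alpha\ge0$, and we require them to converge when all $z_e=A$.

A hierarchical kernel $K$ gives a formal network of the same size and depth, by replacing $k_e$ with $z_e$ and each radial base kernel with $1$. Convergence follows by evaluating the network at $(x,x)$, where all patches of $x$ have norm $R$. We call the last node $F$ the *formal series* of $K$.

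Fix $\omega$ and a set $\mathcal W$ of triples, not necessarily proper. A monomial *lies in* a set of patches if all its variables are indexed by that set. It is *present* if it lies in $O(\omega)\cup C$, and then $p(\alpha)$ denotes its degree in the variables of $C$. For a vertex $w$, a monomial is *$w$-heavy* if it contains the variable of $e_\ell(\omega)$ for at least a fraction $r^{-2}$ of the leaves $\ell$ below $w$. Define

$$H(\omega)=\sum_{\alpha\text{ in }O(\omega)}H_\alpha,\qquad H^{w}=\sum_{\substack{\alpha\text{ in }O(\omega)\\ w\text{-heavy}}}H_\alpha,$$

$$H^{\rm hi}=\sum_{\substack{\alpha\text{ present}\\ p(\alpha)\ge r}}H_\alpha A^{p(\alpha)},\qquad H^{\rm lo}=\sum_{\substack{\alpha\text{ present},\ o\text{-heavy}\\ p(\alpha)<r}}H_\alpha A^{p(\alpha)}.$$

The quantity $F^{\rm lo}$ measures the monomials that see a sizeable part of the object and little clutter. Our aim is to show that, at depth $L$, it is negligible compared with $F^{\rm hi}$. The tree has one level more than the network, so some layer must assemble a heavy monomial from much smaller pieces. We show that such a layer also accepts pieces of decoys.

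### 5.1 One Layer

Fix a layer node $G=\prod_jg_j(H_j)$ of a formal network of size at most $2^r$. Fix also a vertex $w$ of height at least $2$, with children $w_1,\dots,w_t$.

Expand each $g_j$ in powers and multiply out. A *term* of $G$ is a choice, for every $j$, of an exponent and of an ordered list of that many monomials of $H_j$. These monomials are the *factors* of the term. Its *weight* is the product of the chosen coefficients of the $g_j$ and the coefficients of its factors.

Call a monomial *light for $\omega$* if it lies in $O(\omega)$ and is not $w_i$-heavy for any $i$. Let $J(\omega)$ be the total weight of the terms whose factors are all light for $\omega$ and whose product is $w$-heavy. This number does not depend on $\mathcal W$.

**Lemma 6** *Let $\omega'$ be obtained from $\omega$ by shifting $T_{w_i}$ by $s_i$, $1\le i\le t$, and put $\Delta=\{i:s_i\ne0\}$. Suppose that $t-|\Delta|<16r$ and $J(\omega')\ge J(\omega)>0$. Then there are leaves $\ell_i\in T_{w_i}$, $i\in\Delta$, such that*

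$$G^{\rm hi}\ge2^{rD-1}J(\omega) \tag{6}$$

*holds at $(\omega,\mathcal W)$ for every $\mathcal W$ containing the triples $(w_i,s_i,\ell_i)$, $i\in\Delta$.*

**Proof** Call the patches of $O(\omega')\setminus O(\omega)$ *new*. They are the $e_u(\omega')$ with $u\in T_{w_i}$ and $i\in\Delta$. For a nonempty set $U$ of new patches, the *class* $(j,U)$ consists of the monomials of $H_j$ that are light for $\omega'$ and whose set of new patches is $U$. Let $a_{j,U}$ be the sum of their coefficients. There are at most $k=2^{r+D}$ classes.

For an array $\nu=(\nu_{j,U})$ of nonnegative integers, put

$$n_j=\sum_U\nu_{j,U},\qquad|\nu|=\sum_jn_j,\qquad\|\nu\|=\sum_{j,U}\nu_{j,U}|U|\ \ge|\nu|.$$

Let $\Theta(\nu)$ be the total weight of the terms that have exactly $\nu_{j,U}$ factors in each class $(j,U)$ and all other factors in $O(\omega)$. With $h_j=H_j(\omega)$ and the convention $0\cdot\infty=0$,

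$$\Theta(\nu)=\prod_j\Theta_j(\nu),\qquad\Theta_j(\nu)=\frac{g_j^{(n_j)}(h_j)}{n_j!}\cdot\frac{n_j!}{\prod_U\nu_{j,U}!}\prod_Ua_{j,U}^{\nu_{j,U}}. \tag{7}$$

We now find an array of large weight that uses few classes.

*Step 1: one array.* Consider a term counted in $J(\omega')$. Its product contains leaf patches below at least $t/r^2=32r$ of the $w_i$, and more than $16r$ of these indices belong to $\Delta$. So the product contains at least $r$ new patches. A factor without new patches lies in $O(\omega)$. Therefore

$$J(\omega')\le\sum_{\|\nu\|\ge r}\Theta(\nu).$$

Since $\sum_\nu(2k)^{-|\nu|}\le(1-\frac1{2k})^{-k}\le2$, some $\nu$ with $\|\nu\|\ge r$ satisfies $(2k)^{|\nu|}\Theta(\nu)\ge J(\omega)/2$.

*Step 2: few classes for each $j$.* For every $j$ with $n_j\ge r$, move all $n_j$ units to a class $(j,U)$ with the largest $a_{j,U}$. The multinomial coefficient in (7) is at most $k^{n_j}$, so $\Theta_j$ decreases by at most this factor. The number $|\nu|$ is unchanged, and $\|\nu\|\ge r$ still holds. With $\Lambda=2^{3D}\ge2k^2$, the new array satisfies

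$$\|\nu\|\ge r,\qquad\Lambda^{|\nu|}\Theta(\nu)\ge J(\omega)/2, \tag{8}$$

and each $j$ now uses at most $r$ classes.

*Step 3: few indices $j$.* We have $\prod_jg_j(h_j)=G(\omega)\ge J(\omega)>0$. Put $\tau_j=\Lambda^{n_j}\Theta_j(\nu)/g_j(h_j)$, so that $\tau_j=1$ when $n_j=0$, and

$$\Lambda^{|\nu|}\Theta(\nu)=G(\omega)\prod_j\tau_j.$$

If more than $r$ indices have $n_j>0$, keep the $r$ of them with the largest $\tau_j$, and set the other rows of $\nu$ to zero. Either all kept $\tau_j$ are at least $1$, or all discarded ones are less than $1$. The new value of $\Lambda^{|\nu|}\Theta(\nu)$ is accordingly at least $G(\omega)$, or at least the old value. So (8) still holds, and $\nu$ uses at most $r^2$ classes.

Each class in use is nonempty, because $\Theta(\nu)>0$. Its set $U$ therefore contains less than a fraction $r^{-2}$ of the leaf patches below each $w_i$. Hence, for each $i\in\Delta$, there is a leaf $\ell_i\in T_{w_i}$ such that $e_{\ell_i}(\omega')$ belongs to none of these sets.

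If $\mathcal W$ contains the triples $(w_i,s_i,\ell_i)$, then all these sets $U$ are contained in $C$. Every term counted in $\Theta(\nu)$ is then present and has degree at least $\|\nu\|\ge r$ in the clutter. As $A=2^D\Lambda$, (8) gives

$$G^{\rm hi}\ge A^{\|\nu\|}\Theta(\nu)\ge2^{rD}\Lambda^{|\nu|}\Theta(\nu)\ge2^{rD-1}J(\omega).$$

This proves (6). ■

Lemma 6 turns any sufficiently different labelling with a larger value of $J$ into a witness. We next show that almost every labelling has so many witnesses that the random clutter contains one.

**Lemma 7** *Under $\mathbb P_0$, inequality (6) holds with probability at least $1-2D^{-32r}$.*

**Proof** Shifting the subtrees $T_{w_1},\dots,T_{w_t}$ is a free action of $\mathbb Z_M^t$ on labellings. Fix an orbit and identify it with $\mathbb Z_M^t$. Call a point of the orbit *bad* if, at that labelling, (6) fails with probability greater than $D^{-32r}$ over $\mathcal W$. It suffices to show that the set $\mathcal B$ of bad points has at most $D^{-32r}M^t$ elements. Suppose that it has more.

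Put $\kappa=D^{10}$. Choose a largest set $Z$ of coordinates whose values can be prescribed so that the set $\mathcal B'$ of bad points with these values has at least $\kappa^{-|Z|}|\mathcal B|$ elements. The empty set qualifies, so $Z$ exists. From

$$M^{t-|Z|}\ge|\mathcal B'|>\kappa^{-|Z|}D^{-32r}M^t$$

we obtain $|Z|<16r$. By maximality, prescribing $a\ge1$ further coordinates leaves at most $\kappa^{-a}|\mathcal B'|$ points of $\mathcal B'$.

Let $\sigma$ minimize $J$ on $\mathcal B'$. Since $\sigma$ is bad, $J(\sigma)>0$. Let $\mathcal F$ consist of the $\sigma'\in\mathcal B'$ that differ from $\sigma$ in every coordinate outside $Z$. Then

$$|\mathcal F|\ge(1-t/\kappa)|\mathcal B'|\ge|\mathcal B'|/2.$$

Lemma 6 applies to $\sigma$ and each $\sigma'\in\mathcal F$. It provides a set

$$Y(\sigma')=\{(w_i,\ \sigma'_i-\sigma_i,\ \ell_i(\sigma')):i\notin Z\}$$

of $t'=t-|Z|$ triples such that (6) holds at $\sigma$ whenever $Y(\sigma')\subseteq\mathcal W$.

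A given set of $a\ge1$ triples is contained in at most $2\kappa^{-a}|\mathcal F|$ of the sets $Y(\sigma')$. In the notation of Lemma 2, $\mu=|\mathcal F|\theta^{t'}$. Using $\kappa\theta=D^2$, we get

$$\bar\Delta\le|\mathcal F|\sum_{a=1}^{t'}\binom{t'}{a}2\kappa^{-a}|\mathcal F|\,\theta^{2t'-a}=2\mu^2\big((1+D^{-2})^{t'}-1\big)\le\frac{4t\mu^2}{D^2}.$$

So (6) fails at $\sigma$ with probability at most $\exp(-D^2/(8t))$. Since $D\ge t^2$, we have $D^2/(8t)\ge4r^3D\ge32r\log D$. Hence $\sigma$ is not bad, a contradiction. ■

### 5.2 Composition of Layers

**Proposition 8** *Let $F$ be the last node of a formal network of depth at most $L$ and size at most $2^r$. For a random task, with probability at least $1-2^{-r}$,*

$$F^{\rm lo}\le2^{-2D}F^{\rm hi}. \tag{9}$$

**Proof** For $B\subseteq E$ with $|B|<r$, replace the variables $z_e$, $e\in B$, by the constant $A$. This gives a formal network of the same size and depth, whose last node we denote by $F_B$. There are at most $m^r=D^{25r}$ sets $B$.

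Apply Lemma 7 to every layer node of each of these networks and to every vertex $w$ of height at least $2$. By (5) and a union bound, all the resulting inequalities (6) hold for a random task, except with probability at most

$$2\cdot D^{25r}\cdot2^r\cdot D\cdot2D^{-32r}\le2^{-r}.$$

Assume that they hold, and fix one of the networks. Put $\varepsilon=2^{1-rD}$, $\varepsilon_0=0$ and $\varepsilon_l=t\varepsilon_{l-1}+\varepsilon$. We claim that, for $0\le l\le L$,

$$H^w\le\varepsilon_lH^{\rm hi}\quad\text{for all nodes }H\text{ of depth at most }l\text{ and all }w\text{ of height }l+1. \tag{10}$$

We use induction on $l$ and, for fixed $l$, on the order of the nodes. A $w$-heavy monomial contains at least $32r$ variables, so $H^w=0$ for variables and constants. Both sides of (10) are linear in $H$, which settles sum nodes.

Let $G=\prod_jg_j(H_j)$ have depth at most $l$. Then $l\ge1$, and each $H_j$ has depth at most $l-1$. A term contributing to $G^w$ is either counted in $J(\omega)$ or has a factor that is $w_i$-heavy for some child $w_i$ of $w$. With $h_j=H_j(\omega)$ and $\partial_j=g_j'(h_j)\prod_{j'\ne j}g_{j'}(h_{j'})$, this gives

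$$G^w\le J(\omega)+\sum_j\partial_j\sum_{i=1}^tH_j^{w_i}\le\varepsilon G^{\rm hi}+t\varepsilon_{l-1}\sum_j\partial_jH_j^{\rm hi}.$$

The last sum is the contribution to $G^{\rm hi}$ of the terms in which one factor has degree at least $r$ in the clutter and all other factors lie in $O(\omega)$. It is thus at most $G^{\rm hi}$, and (10) follows.

Since $\varepsilon_L\le D\varepsilon$, taking $w=o$ yields $(F_B)^o\le D\varepsilon\,(F_B)^{\rm hi}$. If $B\subseteq C$, then $(F_B)^{\rm hi}\le F^{\rm hi}$. Each monomial counted in $F^{\rm lo}$ contributes the same amount to $(F_B)^o$, where $B$ is its set of clutter patches. Therefore

$$F^{\rm lo}\le\sum_{B\subseteq C,\ |B|<r}(F_B)^o\le2D^{25r+1}2^{-rD}F^{\rm hi}\le2^{-2D}F^{\rm hi},$$

where we used $D^{26}\le2^{D/2}$. ■

### 5.3 The Spectrum

We now translate (9) into the spectral condition of Section 3. The radial base kernels are handled at this stage.

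**Proposition 9** *Let $K$ be a hierarchical kernel with formal series $F$, and fix a task for which (9) holds. Then $K(x(\gamma),x(\gamma'))=\Phi(\gamma\gamma')$, where $\Phi$ satisfies the hypotheses of Lemma 3 with $\delta=5e^{-r/16}$.*

**Proof** Write $\bar u=\frac1r\sum_iu_i$ and $\xi^Y=\prod_{v\in Y}\xi_v$. Let $\mathcal Q$ be the set of averages, with respect to probability measures, of the functions

$$e^{-\lambda(1-\bar u)}\prod_{v\in V}(1-b_v+b_v\xi_v),\qquad\lambda\ge0,\quad0\le b_v\le\tfrac12. \tag{11}$$

The set $\mathcal Q$ is closed under products and averages. Its members have nonnegative Fourier coefficients and equal $1$ at the identity of $\mathbb G$.

Let $\gamma\gamma'=(\xi,u)$, and compare $x(\gamma)$ with $x(\gamma')$ on one patch. The squared Euclidean distance and the $\ell_1$ distance are nonnegative multiples of $1-\xi_v$ on the patch $e_v(\omega)$, and of $1-\bar u$ on a clutter patch. They vanish on all other patches. So the Gaussian and the $\ell_1$ exponential kernels have the form (11). The $\ell_2$ exponential kernel is an average of Gaussians (Schoenberg, 1938), and hence belongs to $\mathcal Q$.

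The kernel $k_e$ equals $\xi_v$, $A\bar u^q$ or $0$ in the same three cases. Expanding $K$ in its base kernels, we obtain

$$\Phi(\xi,u)=\sum_{\alpha\text{ present}}F_\alpha A^{p(\alpha)}\,\bar u^{\,qp(\alpha)}\,\xi^\alpha\,Q_\alpha(\xi,u),\qquad Q_\alpha\in\mathcal Q,$$

where $\xi^\alpha=\prod_v\xi_v^{\alpha_{e_v(\omega)}}$. Every summand has nonnegative Fourier coefficients. Split $\Phi=\Phi_1+\Phi_2+\Phi_3$ as follows. The part $\Phi_1$ collects the monomials with $p(\alpha)\ge r$, the part $\Phi_2$ the remaining $o$-heavy monomials, and $\Phi_3$ all the others.

*The part $\Phi_1$.* Expanding the exponentials in (11) shows that $\Phi_1$ is an orthogonal sum of functions $\xi^Y\psi(\bar u)$, with one even and one odd $\psi$ for each $Y\subseteq V$. Each $\psi$ is a power series with nonnegative coefficients and no term of degree less than $r$. Each character occurs in at most one of these summands.

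For $|\bar u|\le\frac12$ we have

$$|\psi(\bar u)|\le2^{-r}\psi(1)\le2^{-r/2}\|\psi(\bar u)\|,$$

because $\bar u=1$ has probability $2^{-r}$. By Hoeffding's inequality, $|\bar u|>\frac12$ has probability at most $2e^{-r/8}$. The Cauchy–Schwarz inequality now gives

$$\mathbb E|\psi(\bar u)|\le\big(2^{-r/2}+\sqrt2\,e^{-r/16}\big)\|\psi(\bar u)\|.$$

Fourier coefficients are bounded by the $L^1$ norm, so

$$\max_\chi\hat\Phi_1(\chi)\le3e^{-r/16}\|\Phi_1\|. \tag{12}$$

*The part $\Phi_2$.* At the identity, $\Phi_1$ equals $F^{\rm hi}$ and $\Phi_2$ equals $F^{\rm lo}$. The group has $2^{D+r}$ elements, so (9) gives

$$\hat\Phi_2(\chi_*)\le F^{\rm lo}\le2^{-2D}\,2^{(D+r)/2}\|\Phi_1\|\le2^{-D}\|\Phi_1\|. \tag{13}$$

*The part $\Phi_3$.* For a monomial $\alpha$ in this part, let $\pi_\alpha$ be its contribution to $\hat\Phi_3(\chi_*)$. Let $Y_\alpha$ be the set of leaves $\ell$ such that $e_\ell(\omega)$ does not occur in $\alpha$. These monomials are not $o$-heavy, so any two of the sets $Y_\alpha$ share at least half of the leaves, and in particular at least $2r$ leaves.

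For $Y\subseteq Y_\alpha$, the contribution of $\alpha$ to $\hat\Phi_3(\chi_*\xi^Y)$ is at least $\pi_\alpha$. Indeed, in (11) it is obtained by replacing $b_v$ with $1-b_v\ge b_v$ for $v\in Y$. Define

$$\Psi_3=\sum_\alpha\pi_\alpha\sum_{Y\subseteq Y_\alpha}\chi_*\xi^Y.$$

Then $0\le\hat\Psi_3\le\hat\Phi_3$, and

$$\|\Psi_3\|^2=\sum_{\alpha,\alpha'}\pi_\alpha\pi_{\alpha'}2^{|Y_\alpha\cap Y_{\alpha'}|}\ge2^{2r}\Big(\sum_\alpha\pi_\alpha\Big)^2.$$

Consequently,

$$\max_\chi\hat\Psi_3(\chi)\le\sum_\alpha\pi_\alpha=\hat\Phi_3(\chi_*)\le2^{-r}\|\Psi_3\|. \tag{14}$$

Finally, put $\Psi_0=\Phi_1+\Psi_3$. Its Fourier coefficients lie between $0$ and those of $\Phi$, and $\|\Psi_0\|\ge\max\{\|\Phi_1\|,\|\Psi_3\|\}$. By (12)–(14), both $\max_\chi\hat\Psi_0(\chi)$ and $\hat\Phi(\chi_*)$ are at most $4e^{-r/16}\|\Psi_0\|$. Let $\Psi$ be $\Psi_0$ minus its mean. The mean is one of the Fourier coefficients, so $\|\Psi\|\ge\frac45\|\Psi_0\|$, and (2) follows. ■

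## 6. The Depth Hierarchy

Throughout this section, $L\ge1$, $r\ge160$ and the odd integer $q\ge1$ are arbitrary. The numbers $m$ and $R$ and the kernel $K_*$ are as in Section 4. Put $n_0=e^{r/32}$. By (3),

$$2^r\ge n_0\ge\exp\big(m^{1/(200L)}/32\big).$$

### 6.1 Fixed Kernels

**Theorem 10** *The kernel $K_*$ has depth $L+1$ and size at most $3m$, and it learns every task exactly from one sample.*

*Let $K$ be any fixed hierarchical kernel on $X$ of depth at most $L$ and size at most $2^r$. Draw a random task, and then $n\le n_0$ independent inputs from $\rho$. With probability at least $1-1/n_0$,*

$$\inf_{b,c_1,\dots,c_n}\Big\|f-b-\sum_{i=1}^nc_iK(x_i,\cdot)\Big\|_{L^2(\rho)}^2\ \ge\ 1-\frac1{n_0}. \tag{15}$$

**Proof** The first statement is Proposition 5. By Propositions 8 and 9, Lemma 3 applies with $\delta=5e^{-r/16}=5n_0^{-2}$, except for a set of tasks of probability at most $2^{-r}$. Since $n_0\ge e^5>148$, the total probability of failure is at most

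$$2^{-r}+4n^2\delta^2\le2^{-r}+100n_0^{-2}\le1/n_0.$$

Moreover, $2n\delta^2\le50n_0^{-3}\le1/n_0$, which gives (15). ■

The infimum in (15) may be taken with full knowledge of $f$ and $\rho$. The bound therefore holds for every regularization parameter, training loss and stopping rule.

The same argument separates consecutive depths in terms of the inclusion constants used by Huang et al. (2023).

**Corollary 11** *Let $K$ be as in Theorem 10. The following holds for a random task with probability at least $1-2^{-r}$. If $K(x,x)\le1$ and $K_*\ll\lambda K$ on the support of $\rho$, where $\lambda\ge0$, then $\lambda\ge n_0^2/5$.*

**Proof** Take $\Phi$ and $\Psi$ from Proposition 9. By Proposition 5, the function $\lambda\Phi-\chi_*$ has nonnegative Fourier coefficients. Hence

$$1\le\lambda\hat\Phi(\chi_*)\le\lambda\delta\|\Psi\|\le\lambda\delta\sum_\chi\hat\Phi(\chi)=\lambda\delta K(x,x)\le\lambda\delta,$$

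and $1/\delta=n_0^2/5$. ■

We add three remarks.

First, the admissible size has the correct form. Multiplying out the top product of $K_*$ and merging it with the layer below gives a network of depth $L$ and size at most $3m+M^t=\exp(m^{O(1/L)}\log m)$ that computes $K_*$ exactly.

Second, the depth need not be constant. If $r=L^2\ge160$, then $\log m$ has order $L\log L$, and $n_0$ is superpolynomial in $m$. So a superpolynomial gap between consecutive depths persists up to depths of order $\log m/\log\log m$.

Third, the extra layer does not help by enlarging the RKHS. The kernel $G=\prod_{v\in V}\sum_{a,b}k_{(v,a,b)}$ has depth one and size at most $2m$, and $K_*\ll G$ by (4). Its RKHS contains that of $K_*$, yet for large $r$ Theorem 10 applies to it. The benefit of depth here is that it excludes unwanted functions.

### 6.2 Learned Kernels

A kernel that is tuned to one task can simply store the object. To separate depths when the kernel is learned, we combine many tasks.

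Take $N$ tasks and let the patch dimension be $d=Nr$. Realize the $j$-th task in the $j$-th block of $r$ coordinates of each patch. Let $\rho$ be the uniform mixture of the $N$ input distributions, and let $f$ agree with the $j$-th target on the $j$-th component. The kernel $K_*$ is given by the same network as before.

**Theorem 12** *Let $N\ge1$, and let $\mathcal K$ be any set of at most $2^N$ hierarchical kernels on $X$, with $d=Nr$, each of depth at most $L$ and size at most $2^r$. There are $N$ tasks whose mixture has the following properties.*

1. *The minimum norm interpolant of $n$ samples with the kernel $K_*$ has expected square loss at most $e^{-n/N}$.*
2. *If $n\le n_0$, then with probability at least $1-2^{-N}$ over the sample, every predictor (1) with any $K\in\mathcal K$ satisfies $\|f-h\|^2_{L^2(\rho)}\ge1-70/r$.*

**Proof** Inputs from different components have disjoint supports in every patch. Hence every $k_e$ vanishes between them, and every radial base kernel takes a value that depends only on the two components. In particular, $K_*$ vanishes between components. By Proposition 5, its interpolant equals $f$ on each component that contains a sample, and $0$ on the others. The expected loss is $(1-1/N)^n\le e^{-n/N}$ for any choice of the tasks.

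For the second property, draw $N$ independent random tasks, and for each of them a list of $\lfloor n_0\rfloor$ independent inputs. A sample of size $n\le n_0$ from $\rho$ can be generated by choosing $n$ components at random and reading inputs from their lists.

Every $K\in\mathcal K$ is constant between two different components. So on the $j$-th component, a predictor (1) is a constant plus a combination of the sections of $K$ at points of the $j$-th list. The restriction of $K$ to the $j$-th block is a hierarchical kernel of the same size and depth.

Call $j$ *exceptional for $K$* if (15) fails for the $j$-th task and list. For fixed $K$ these events are independent, and by Theorem 10 each has probability at most $1/n_0$. The probability that some $K\in\mathcal K$ has at least $67N/r$ exceptional indices is therefore at most

$$2^N\cdot2^N\cdot n_0^{-67N/r}=4^Ne^{-67N/32}\le2^{-N}.$$

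By averaging, there is a choice of the $N$ tasks for which the same bound holds over the lists alone. Outside this event, every predictor has loss at least $(1-67/r)(1-1/n_0)\ge1-70/r$. ■

For example, fix $L$, let $N$ be any fixed power of $m$, and let $\mathcal K$ consist of all networks of depth $L$ that have an $N$-bit description in some fixed encoding which lists their nodes. Then $K_*$ learns from polynomially many samples. Every member of $\mathcal K$ needs exponentially many, even if it is selected with knowledge of the sample, the distribution and the target.

The bound on $|\mathcal K|$ is optimal up to a factor $O(D\log m)$ in the exponent. Indeed, the depth-one kernel $\sum_{j=1}^N\prod_{e\in O(\omega^{(j)})}k_e$, where the $\omega^{(j)}$ are the labellings of the tasks, is described by $O(ND\log m)$ bits and has the same interpolants as $K_*$.

## 7. Conclusion

For hierarchical kernels over polynomial, Gaussian and exponential base kernels, every additional layer can reduce the sample complexity of square-loss regression exponentially. This holds against all shallower networks up to an exponential size, and against learned kernels of bounded description length. The proof uses only the nonnegativity of weights and activation coefficients, which is what makes these kernels positive definite. A network that is too shallow cannot give weight to the object without giving far more weight to its decoys. Inclusion of RKHSs alone does not detect this effect.

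The proof relies on base kernels that vanish on a zero patch, on clutter of larger norm than the object, and on the square loss. We do not know whether a comparable hierarchy holds for Gaussian base kernels alone, for patches that are all zero or of unit norm, or for classification error.
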